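# MINIMUM CONCAVE COST SERIES PRODUCTION SYSTEMS: A SHORT PROOF OF KONNO'S THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an uncapacitated series production system with known non-negative demands, in which there is either

(i) backlogging at the final facility, where all demands occur, or

(ii) additional demand at one intermediate facility, and no backlogging.

For (i), H. Konno showed that every positive input to a node in an extreme flow is the total demand of consecutive periods. We derive this from the definition of an extreme point by perturbing cumulative quantities. The proof uses no trees, paths or planarity. The same method gives Konno's theorem for (ii), with the necessary correction that one of its two sums may be empty.

## 1. Introduction and Summary

Let a product pass through facilities $1,\dots,N$ in this order, over periods $1,\dots,n$. We write $x_i^k$ and $y_i^k$ for the production and the stock of facility $k$ in period $i$, and $r_i$ and $w_i$ for the demand and the backlog at facility $N$. The costs $c_i^k$, $h_i^k$, $p_i$ of production, stock and backlog are concave and non-decreasing on $[0,\infty)$. A schedule is a flow in a rectangular network, and an optimal one can be found among the extreme flows.

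W. Zangwill [12] solved the problem without backlogging in $O(Nn^4)$ operations. H. Konno [6] obtained the same bound with backlogging by means of Theorem 1 below. His proof starts from the fact that a node of an extreme flow has at most one positive incoming arc [10], [11]. It deduces that no demand is split, and then argues that a gap in the periods served would force two routes to cross. Later, Erickson, Monma and Veinott [4] treated more general planar networks, and He, Ahmed and Nemhauser [5] treated grids with more sources and sinks. Ahmed, He, Li and Nemhauser [1, proof of Theorem 3.1] obtain consecutiveness by extending the positive flow to a spanning tree, deleting an arc, and applying a crossing lemma for plane graphs.

In this paper we replace these graph arguments by one observation. Every variable is a difference of two cumulative quantities, so it stays non-negative when one non-decreasing function is applied to all of these quantities. Two such functions whose average is the identity give Theorem 1 (Section 2). A second pair gives the theorem on intermediate demands (Section 3).

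The ingredients are known in other settings. The passage to cumulative quantities is a form of the correspondence between flow polytopes and marked order polytopes of Liu, Mészáros and St. Dizier [7]. Dugan, Hegarty, Morales and Raymond [3, Theorem 3.4] use it for grids without backlog arcs, although they find the vertices through forests. Step (i) of our first proof corresponds to the fact that a vertex of a marked order polytope takes only marked values; see Stanley [9] and Pegel [8, Proposition 3.2]. For the two marks $0$ and $1$, our perturbation is a familiar device for monotone functions; see Börgers [2, Chapter 2]. Our contribution is to combine these ideas into direct proofs that cover backlogging and intermediate demands. None of the cited results is assumed.

## 2. Series System with Backlogging at the Last Facility

Given $r_1,\dots,r_n\ge0$, the problem is to

$$
(1)\qquad \text{minimize}\quad \sum_{i=1}^n\Big[\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^k(y_i^k)\}+p_i(w_i)\Big]
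$$

subject to the following conditions for $1\le i\le n$:

$$
(2)\qquad
\begin{cases}
y_i^k-y_{i-1}^k=x_i^k-x_i^{k+1}, & 1\le k<N,\\
(y_i^N-w_i)-(y_{i-1}^N-w_{i-1})=x_i^N-r_i,\\
x_i^k,\ y_i^k,\ w_i\ge0,\qquad y_0^k=y_n^k=w_0=w_n=0, & 1\le k\le N.
\end{cases}
$$

A solution of (2) is called a *flow*. In the network, $x_i^k$ goes from node $(i,k-1)$ to $(i,k)$, $y_i^k$ from $(i,k)$ to $(i+1,k)$, and $w_i$ from $(i+1,N)$ to $(i,N)$. Row $0$ carries raw material from the source $(0,0)$ at no cost, so we put $x_i^0=0$ and $y_i^0=\sum_{l>i}x_l^1$. The *input* of node $(i,k)$ is $x_i^k+y_{i-1}^k$, plus $w_i$ if $k=N$.

A flow is *extreme* if it is not the midpoint of two distinct flows. These are the "flows without cycles" of [6]. Indeed, the difference of two such flows is a non-zero circulation on the positive arcs of their midpoint; conversely, a small amount can be pushed either way around an undirected cycle of positive arcs.

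For $0\le i\le n$, define the *levels* of period $i$ to be

$$
R_i=\sum_{l\le i}r_l,\qquad X_i^0=R_n,\qquad X_i^k=\sum_{l\le i}x_l^k\quad(1\le k\le N),\qquad X_i^{N+1}=R_i-w_i .
$$

Summing (2) over periods shows that, for $0\le k\le N$,

$$
(3)\qquad x_i^k=X_i^k-X_{i-1}^k,\qquad y_i^k=X_i^k-X_i^{k+1},\qquad w_i=R_i-X_i^{N+1},\qquad r_i=R_i-R_{i-1}.
$$

**Lemma.** Let $\varphi:\mathbb R\to\mathbb R$ be non-decreasing, with $\varphi(0)=0$. Replacing each level $t$ in (3) by $\varphi(t)$ gives a flow with cumulative demands $\varphi(R_i)$ and levels $\varphi(t)$. Variables which were zero remain zero.

*Proof.* Non-negative differences stay non-negative, and zero differences stay zero. The balance equations in (2) become identities when (3) is substituted. The sums defining the new levels telescope. ∎

**Theorem 1** (Konno). In an extreme flow, let a node $(i,k)\ne(0,0)$ have input $S>0$. Then there are $1\le\alpha\le\beta\le n$ with

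$$
S=\sum_{l=\alpha}^{\beta}r_l .
$$

(Positivity of $S$ is implicit in [6]. A zero input is the empty sum.)

*Proof.*

(i) *Every level is one of $R_0,\dots,R_n$.* Let

$$
d(t)=\min_{0\le j\le n}|t-R_j| .
$$

Since $|d(s)-d(t)|\le|s-t|$, both functions $t\pm d(t)$ are non-decreasing, and both fix every $R_j$. By the Lemma they give two flows for the original demands, and by (3) the given flow is their midpoint. The two flows therefore coincide, so $d$ vanishes at every level.

(ii) *$S$ is a difference of two levels.* By (3) we have $S=U-L$, where

$$
L=X_{i-1}^{k+1},\qquad
U=\begin{cases}X_i^k, & k<N,\\ X_i^N+w_i=R_i+y_i^N, & k=N.\end{cases}
$$

Adding $\pm\min(y_i^N,w_i)$ to both $y_i^N$ and $w_i$ preserves (2), so this minimum is zero in an extreme flow. Hence $U$ is a level also when $k=N$.

By (i) we may write $L=R_{\alpha-1}$ and $U=R_\beta$, and $S>0$ gives $\alpha\le\beta$. ∎

*Remark.* The $S$ units are precisely those delivered to periods $\alpha,\dots,\beta$. For each $l$ with $r_l>0$, let $\varphi_l(t)=r_l$ if $t\ge R_l$, and $\varphi_l(t)=0$ otherwise. The Lemma gives a flow which serves period $l$ alone. These flows add up to the given one, by (i) and the identity $\sum_l\varphi_l(R_j)=R_j$. The $l$-th flow has input $\varphi_l(U)-\varphi_l(L)$ at $(i,k)$. This equals $r_l$ if $\alpha\le l\le\beta$ and is zero otherwise.

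For completeness we recall how the theorem leads to the recursion of Zangwill and Konno. This part is not new, and neither theorem depends on it.

**Algorithm.** Subtract constants so that all costs vanish at $0$, and put $h_i^0=0$. For a cost function $g$, let $g(a,b)=g(R_b-R_a)$ if $a<b$, and $g(a,b)=0$ otherwise. For $0\le a\le b\le n$, the cost of serving periods $a+1,\dots,b$ from node $(i,k)$ is computed by

$$
f_i^N(a,b)=\sum_{l=1}^{i-1}p_l\big(a,\min(b,l)\big)+\sum_{l=i}^{n-1}h_l^N\big(\max(a,l),b\big),
$$

$$
f_i^k(a,b)=\min_{a\le m\le b}\big[c_i^{k+1}(a,m)+f_i^{k+1}(a,m)+h_i^k(m,b)+f_{i+1}^k(m,b)\big],\qquad 0\le k<N .
$$

In the second formula, when $i=n$, only $m=b$ is allowed and the last two terms are dropped. There are $O(Nn^3)$ values, each requiring $O(n)$ operations.

The minimum of (1) is $f_1^0(0,n)$. On the one hand, any choice of the indices $m$ describes shipments which add up to a flow. Concave costs vanishing at $0$ are subadditive, so this flow costs no more than the recursion charges.

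On the other hand, the flows form a polyhedron in the non-negative orthant, so each is componentwise at least a convex combination of the finitely many extreme flows. By monotonicity and concavity, some extreme flow is optimal. Its positive arcs contain no cycle and can all be traced back to the source, so they form a tree directed away from it. By the Remark, each node of the tree serves an interval of periods. For $k<N$, the level $X_i^{k+1}=R_m$ divides this interval into earlier periods, sent to the next facility, and later periods, kept in stock. With these choices of $m$ the recursion charges exactly the optimal cost.

## 3. Series System with Demands at an Intermediate Facility

Now let there be demands $r_i^{k_0}\ge0$ at a facility $k_0$, where $1\le k_0<N$, as well as demands $r_i^N\ge0$ at facility $N$. Backlogging is not allowed. Thus a flow satisfies (2) with $r_i=r_i^N$ and $w=0$, except that the equation for $k=k_0$ becomes

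$$
(4)\qquad y_i^{k_0}-y_{i-1}^{k_0}=x_i^{k_0}-\big(r_i^{k_0}+x_i^{k_0+1}\big).
$$

Such a flow consists of two flows of the kind considered in Section 2, each with its own levels. The *downstream part* has facilities $k_0+1,\dots,N$ and cumulative demands $R_j=\sum_{l\le j}r_l^N$. The *upstream part* has rows $0,\dots,k_0$ and, by (4), cumulative demands

$$
D_j=Q_j+Z_j,\qquad\text{where}\quad Q_j=\sum_{l\le j}r_l^{k_0},\quad Z_j=\sum_{l\le j}x_l^{k_0+1}.
$$

Note that $Z_j$ is a downstream level of period $j$.

**Theorem 2** (Konno, corrected). In an extreme flow of this system, let a node $(i,k)\neq(0,0)$ have input $S>0$. If $k>k_0$, then

$$
S=\sum_{l=\alpha_2}^{\beta_2}r_l^N,\qquad i\le\alpha_2\le\beta_2\le n .
$$

If $k\le k_0$, then

$$
S=\sum_{l=\alpha_1}^{\beta_1}r_l^{k_0}+\sum_{l=\alpha_2}^{\beta_2}r_l^N,\qquad i\le\alpha_1\le\beta_1\le\beta_2\le n,\quad \alpha_1\le\alpha_2\le\beta_2+1,
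$$

where the second sum is empty if $\alpha_2=\beta_2+1$.

*Proof.*

(i) *Every downstream level is some $R_j$, and every upstream level is some $D_j$.* Let $d$ be as before, and put

$$
e(t)=\min_{0\le l\le n}\{|t-D_l|+d(Z_l)\}.
$$

Then $|e(s)-e(t)|\le|s-t|$. Since $Q_j$ and $Z_j$ are both non-decreasing in $j$,

$$
d(Z_j)-d(Z_l)\le|Z_j-Z_l|\le|D_j-D_l| .
$$

Hence $e(D_j)=d(Z_j)$, and in particular $e(0)=0$.

Apply the Lemma with $t\pm d(t)$ downstream and $t\pm e(t)$ upstream, taking the same sign in both. The new upstream cumulative demands are $Q_j+(Z_j\pm d(Z_j))$, so the two parts still fit together as (4) requires. We obtain two flows whose midpoint is the given one, and they must coincide. Thus $d$ vanishes at all downstream levels and $e$ at all upstream levels, which proves the claim.

(ii) *The indices.* Write each level as $R_j$ or $D_j$, according to its part, with $j$ as large as possible, and call $j$ its index. Within either part the index is a non-decreasing function of the level. Since $y\ge0$ and $w=0$, a level of period $l$ is at least the cumulative demand of its part through period $l$. Its index is therefore at least $l$.

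As in Section 2, $S=U-L$, where $L$ and $U$ are levels of periods $i-1$ and $i$ in the part containing the node. Their indices $a$ and $b$ satisfy $i-1\le a<b$. If $k>k_0$, take $\alpha_2=a+1$ and $\beta_2=b$.

If $k\le k_0$, let $a'$ and $b'$ be the indices of $Z_a$ and $Z_b$. Then $a\le a'\le b'$ and $b\le b'$, and

$$
S=D_b-D_a=(Q_b-Q_a)+(R_{b'}-R_{a'}).
$$

Take $\alpha_1=a+1$, $\beta_1=b$, $\alpha_2=a'+1$ and $\beta_2=b'$. ∎

The statement in [6] has $\alpha_2\le\beta_2$ in both cases, but the empty sum cannot be excluded. Let $N=n=2$ and $k_0=1$, with all four demands equal to $1$. The flow with $x_1^1=3$, $x_1^2=2$, $y_1^2=1$, $x_2^1=1$ and $y_1^1=x_2^2=0$ has no cycle, so it is extreme. Node $(2,1)$ has input $1$, whereas two non-empty sums would total at least $2$.

## References

[1] Ahmed, S., Q. He, S. Li and G. L. Nemhauser, "On the Computational Complexity of Minimum-Concave-Cost Flow in a Two-Dimensional Grid," arXiv:1602.08515, 2016.

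[2] Börgers, T., *An Introduction to the Theory of Mechanism Design*, Oxford University Press, 2015.

[3] Dugan, W. T., M. Hegarty, A. H. Morales and A. Raymond, "Generalized Pitman–Stanley Polytope: Vertices and Faces," arXiv:2307.09925, 2023.

[4] Erickson, R. E., C. L. Monma and A. F. Veinott, Jr., "Send-and-Split Method for Minimum-Concave-Cost Network Flows," *Mathematics of Operations Research*, **12** (1987), 634–664.

[5] He, Q., S. Ahmed and G. L. Nemhauser, "Minimum Concave Cost Flow over a Grid Network," *Mathematical Programming*, **150** (2015), 79–98.

[6] Konno, H., "Minimum Concave Cost Series Production Systems with Deterministic Demands—A Backlogging Case," *Journal of the Operations Research Society of Japan*, **16**, No. 4 (1973).

[7] Liu, R. I., K. Mészáros and A. St. Dizier, "Gelfand–Tsetlin Polytopes: A Story of Flow and Order Polytopes," arXiv:1903.08275, 2019.

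[8] Pegel, C., "The Face Structure and Geometry of Marked Order Polyhedra," arXiv:1610.01393, 2016.

[9] Stanley, R. P., "Two Poset Polytopes," *Discrete & Computational Geometry*, **1** (1986), 9–23.

[10] Veinott, A. F., Jr., "Minimum Concave-Cost Solution of Leontief Substitution Models of Multi-Facility Inventory Systems," *Operations Research*, **17** (1969), 262–291.

[11] Zangwill, W. I., "Minimum Concave Cost Flows in Certain Networks," *Management Science*, **14** (1968), 429–450.

[12] Zangwill, W. I., "A Backlogging Model and a Multi-Echelon Model of a Dynamic Economic Lot Size Production System—A Network Approach," *Management Science*, **15** (1969), 506–527.
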